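# MINIMAX RATES FOR A PARTIAL-LINEAR SINGLE-INDEX MODEL WHEN THE INDEX DENSITY IS BOUNDED AWAY FROM ZERO

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of the partial-linear single-index model often assumes that the index has a density bounded away from zero on its whole range, and that the conditional mean of the covariates given the index is Lipschitz. We show that these conditions can carry more information about the index than the regression does. They are imposed at the true index, with uniform constants, together with bounded covariates, normal errors, and the usual smoothness and identifiability requirements. If the density of the index covariates lies in a sufficiently large ball of $L^r$, the minimax rate for the index is $n^{-1/2}$ for $1<r\le4$, $n^{-(r-3)/(r-2)}$ for $4\le r\le5$, and $n^{-(r-1)/(r+1)}$ for $r\ge5$. For bounded densities it is $n^{-1}$. The linear parameters can be estimated with their known-index normal limit, uniformly over the class, if and only if $r>4$.

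*AMS subject classifications.* Primary 62G05; secondary 62C20, 62G20.

*Key words and phrases.* Boundary estimation, minimax lower bound, oracle property, regularity conditions, two-stage estimation.

## 1 Introduction

The partial-linear single-index model relates a response to covariates $(X,Z)\in R^p\times R^q$, $p\ge2$, through

$$Y=Z^{\rm T}\theta_0+g(X^{\rm T}\beta_0)+e,\qquad \|\beta_0\|=1,\tag{1.1}$$

where the link $g$ is unknown. Estimators have been developed by Carroll, Fan, Gijbels and Wand (1997), Yu and Ruppert (2002), Xia and Härdle (2006), and Liang, Liu, Li and Tsai (2010). The last paper shows that profile least squares attains the semiparametric efficiency bound. For the model without $Z$, Xu, Jia, Chen and Chen (2026) quantify the further gain available from independent non-normal errors. In all of this work the rate is $n^{-1/2}$.

Wang, Xue, Zhu and Chong (2010) made two stronger assertions. One was that $\beta_0$ can be estimated with a limiting variance below that of least squares. It was withdrawn in Li, Yang, Wang, Xue and Zhu (2011). The other was that $\theta_0$ can be estimated with covariance $\sigma^2\Sigma^{-1}$, as if the index were known. Here $U=X^{\rm T}\beta_0$, $\sigma^2={\rm Var}(e)$ and $\Sigma=E\,{\rm Cov}(Z|U)$. This covariance also lies below the efficiency bound, unless $E[g'(U){\rm Cov}(Z,X|U)]=0$.

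The efficiency bound does not settle what is possible under the conditions of that paper. Its Condition C1(ii) keeps the density of $U$ away from zero up to the ends of its range, and its Condition C2(ii) makes $E(X|U=u)$ Lipschitz. Similar conditions appear in Zhu and Xue (2006). The bound is derived by rotating $\beta_0$ with the law of $X$ held fixed, and such a rotation usually destroys these conditions. The covariates alone may therefore be informative about $\beta_0$.

We determine how informative they are. We impose the conditions at the true index, with uniform constants and normal errors, and let the density of $X$ range over a large ball of $L^r$. The full list is A1–A5 in Section 2.2. Define

$$\rho(r)=\begin{cases}1/2,&1<r\le4,\\ (r-3)/(r-2),&4\le r\le5,\\ (r-1)/(r+1),&5\le r<\infty,\\ 1,&r=\infty.\end{cases}\tag{1.2}$$

Our findings for this class are the following.

1. There is an estimator of $\beta_0$ with error of order $n^{-\rho(r)}$. For $r>4$, the limiting variance on the $\sqrt n$ scale can thus be reduced to zero.
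2. No estimator has a better worst-case rate. The two bounds match without logarithmic factors.
3. The known-index normal limit for $\theta_0$ is attainable uniformly if and only if $r>4$.

The closest methods come from boundary estimation. A linear boundary can be estimated at rate $n^{-1}$ by linear programming or extremal quantile regression [Smith (1994), Knight (2001), Chernozhukov (2005)]; see Hall and Van Keilegom (2009) for curved boundaries. Our convex program is a relative of these procedures. In our class, however, the observations near the boundary may concentrate on a shrinking set whose position is unknown. This produces the transitions at $r=4$ and $r=5$. We borrow the idea of refining an index over geometrically shrinking scales from Hristache, Juditsky and Spokoiny (2001). Our lower bound uses measures with two uniform projections, objects that also occur in the plank problem [Gardner (1988)].

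Section 2 gives the procedure and the theorems. Section 3 constructs the least favorable designs. The theorems are proved in Section 4, using four lemmas from the Appendix.

## 2 Methodology and Main Results

### 2.1 Estimating procedures

We observe $n$ i.i.d. copies of $(X,Z,Y)$. The exponent $r\in(1,\infty]$ and the bound $B\ge2$ in the conditions below are treated as known. Let $\mathcal M$ consist of the functions $z^{\rm T}\theta+g(x^{\rm T}\beta)$ on $\{\|x\|\le B,\|z\|\le B\}$ such that $\|\theta\|\le B$, $\|\beta\|=1$, $\beta_1\ge1/B$, and $g\in C^2(R)$ satisfies $|g|,|g'|,|g''|\le B$.

**Algorithm for Stage One:**

1. Minimize the residual sum of squares over a minimal $n^{-2/5}$-net of $\mathcal M$ in the supremum norm. Call the result $(\check\theta,\check\beta,\check g)$.

For $r\le4$, the linear regression described in Lemma A.3 completes the procedure. Suppose now that $r>4$, and put $\alpha=1/(r-1)\in[0,1/3)$. Let $\kappa$ and $\Delta_0$ be small constants depending only on $(p,r,B)$. They are fixed in the proof of Theorem 1.

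**Algorithm for Stage Two:**

Choose a target accuracy $\delta\in(0,1]$ and set $\gamma=\check\beta$. Carry out Steps 2–4 for $\Delta=\Delta_0,\Delta_0/2,\ldots$, ending with the first value that is at most $\delta$.

2. Set
$$t=\min\{\Delta,(\kappa^2\Delta)^{1/(2-4\alpha)}\},\qquad h=\kappa\Delta t^{2\alpha-1}=\max\{\kappa\Delta^{2\alpha},\sqrt\Delta\}.\tag{2.1}$$

3. Locate the center of the upper end of the data by
$$\hat x=\frac{\sum_i\omega_iX_i}{\sum_i\omega_i},\qquad \omega_i=\Big(h+X_i^{\rm T}\gamma-\max_jX_j^{\rm T}\gamma\Big)_+ .$$

4. Over $\nu\in R$ and $\beta\in R^p$ with $\beta_1=1$, minimize the convex function
$$\Psi(\beta,\nu)=\frac12\sum_i\big\{(X_i-\hat x)^{\rm T}\beta+\nu\big\}_+^2-nt^2\nu.\tag{2.2}$$
Replace $\gamma$ by $\beta/\|\beta\|$, using the minimizer of least norm. If there is no minimizer, keep $\gamma$.

The last value of $\gamma$ is denoted by $\hat\beta_\delta$. One more step estimates the linear part.

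5. Fix $1/2<\rho_2<\rho_1<\rho(r)$. Compute $\hat\beta_\delta$ with $\delta=n^{-\rho_1}$ from the first $\lfloor n/\log n\rfloor$ observations. Divide the line into bins of width $n^{-\rho_2}$. On the remaining observations, regress $Y_i$ on $Z_i$ and the bin indicators of $X_i^{\rm T}\hat\beta_\delta$. Let $\hat\theta$ be the coefficient of $Z_i$.

REMARK 1. Steps 2–4 do not use the responses. They seek a direction in which a thin cap of the data, of depth about $t$, has the same center as a thicker cap of depth $h$. The tuning has the following informal explanation. The thin cap has mass of order $t$, so the $L^r$ bound forces its width to be at least of order $t^\alpha$. Tilting it by $\Delta$ then moves its center by at least about $\Delta t^{2\alpha-1}$. This must exceed the error $\sqrt\Delta$ in the center of the thicker cap, and also the influence $1/(nt)$ of a single observation. Optimizing over $t\le\Delta$ gives (1.2).

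### 2.2 Main results

Let $\mathcal P_r(B)$ be the set of laws satisfying (1.1) and the following conditions.

**A1.** $\|X\|\le B$, and $X$ has a Lebesgue density with $L^r$ norm at most $B$.

**A2.** The support of $U$ is an interval $\mathcal T=[u_-,u_+]$. On $\mathcal T$, the density $f$ of $U$ is $B$-Lipschitz and satisfies $1/B\le f\le B$.

**A3.** (i) The function $g$ on $R$, and the components of $g_2(u)=E(Z|U=u)$ on $\mathcal T$, have continuous derivatives of orders $0,1,2$ bounded by $B$. (ii) The function $g_3(u)=E(X|U=u)$ is $B$-Lipschitz on $\mathcal T$.

**A4.** $\|Z\|\le B$, $\|\theta_0\|\le B$, $\beta_{01}\ge1/B$, ${\rm Var}\,g(U)\ge1/B$, and $E\,{\rm Cov}(Z|X)\ge I_q/B$.

**A5.** $e\sim N(0,\sigma^2)$ is independent of $(X,Z)$, and $1/B\le\sigma^2\le B$.

REMARK 2. A2 and A3 are uniform versions, at $\beta_0$, of C1(ii) and C2 in Wang et al. (2010). The integrability in A1 is an additional assumption, and A4 ensures identifiability.

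Their C1(ii) also asks for a positive density of $X^{\rm T}\beta$ when $\beta$ is near $\beta_0$. We do not impose this. If it is read as a positive lower bound over the whole range of each such projection, it excludes every $X$ with a bounded density. Indeed, each such $\beta$ would be normal to a face of positive $(p-1)$-volume of the convex hull of the support, and there are only countably many such faces.

Write $\rho=\rho(r)$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $(p,q,r,B)$, and the symbols $O_P$ and $o_P$ are uniform over $\mathcal P_r(B)$.

THEOREM 1. *(i) If $r>4$, then for all $n$ and all $\delta\in(0,1]$,*

$$\sup_{P\in\mathcal P_r(B)}P\big(\|\hat\beta_\delta-\beta_0\|>\delta\big)\le\frac{C}{n\delta^{1/\rho}}.$$

*(ii) For every $r>1$, there is an estimator with $\|\hat\beta-\beta_0\|=O_P(n^{-1/2})$ uniformly over $\mathcal P_r(B)$.*

THEOREM 2. *Let $1<r\le\infty$. There is $B_0=B_0(p,q,r)$ such that, for $B\ge B_0$ and $0<\ell\le1$,*

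$$\liminf_{n\to\infty}\ \inf_{\tilde\beta}\ \sup_{P\in\mathcal P_r(B)}P\big(\|\tilde\beta-\beta_0\|>\ell n^{-\rho}/2\big)\ge\frac12-C\sqrt\ell,$$

*where the infimum is over all estimators.*

Together the two theorems give the minimax rate.

COROLLARY 1. *Let $1<r\le\infty$, $B\ge B_0$ and $0<\varepsilon<1/2$. As $n\to\infty$,*

$$\inf\Big\{\delta:\ \inf_{\tilde\beta}\sup_{P\in\mathcal P_r(B)}P(\|\tilde\beta-\beta_0\|>\delta)\le\varepsilon\Big\}\asymp n^{-\rho(r)}.$$

We say that an estimator $\tilde\theta$ has the *uniform oracle property* if

$$\sqrt n\,\sigma^{-1}\Sigma^{1/2}(\tilde\theta-\theta_0)\stackrel{D}{\longrightarrow}N(0,I_q)$$

along every sequence of laws in $\mathcal P_r(B)$.

THEOREM 3. *(i) If $r>4$, the estimator $\hat\theta$ of Step 5 has the uniform oracle property. (ii) If $1<r\le4$ and $B\ge B_0$, no estimator has it.*

REMARK 3. The fast rates require both the lower bound in A2 and condition A3(ii), even when $r=\infty$. Without the former, a smooth spherically symmetric design is admissible for every direction. Without the latter, the design $\mu$ of Section 3, with $s\equiv1$, is admissible for both directions used there. In each case the two-point argument for Theorem 2, with a common design, gives the lower bound $n^{-1/2}$.

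REMARK 4. The results measure the strength of A2. They do not recommend Stage Two when A2 is in doubt. The condition fails, for instance, when $X$ is uniform on a cube and $\beta_0$ is not normal to a face. The usual efficiency bound continues to apply to models that allow $\beta_0$ to rotate under a fixed design.

## 3 Least Favorable Designs

In this section $4\le r\le\infty$, $\Delta>0$ is small, and constants depend only on $r$. For a point $(X_1,X_2)$ of the plane, write $S_\pm=X_1\pm\Delta X_2$. Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

PROPOSITION 1. *There are laws $\mu$ and $\mu_+$ on $[-3,3]^2$ with the following properties.*

*(a) The law $\mu$ is invariant under $X_2\mapsto-X_2$, and $|X_2|\le1/2$ under $\mu$.*

*(b) Under both laws $S_+$ is uniform on $[0,1]$. Given $S_+=x\in[1/8,7/8]$, the variable $X_2$ has density $2(1-2|v|)_+$.*

*(c) The density of $\mu_+$ has $L^r$ norm at most $C$, and $x\mapsto E_{\mu_+}(X_2|S_+=x)$ is $C$-Lipschitz on $[0,1]$.*

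*(d) $H^2(\mu_+,\mu)\le C\Delta^{1/\rho}$. If $r=4$, then also ${\rm TV}(\mu_+,\mu)\le C\Delta^2$.*

**Proof.** We first make both projections exactly uniform, and then repair the conditional mean.

*Step 1: the width profile.* For $u\ge0$ define

$$\begin{aligned}
&w=\Delta^{1/(2r-6)},&&s(u)=w+(1-w)\sin\big(\min\{\sqrt\Delta\,u,\pi/2\}\big),&&4\le r\le5,\\
&w=\Delta^{1/(r-1)},&&s(u)=\min\{1,(w^2+2w^3u)^{1/2}\},&&5<r\le\infty.
\end{aligned}$$

For $r=\infty$ this means $w=1$ and $s\equiv1$. In all cases

$$\Delta w^2=\Delta^{1/\rho},\qquad |s'|\le w\le s\le1.\tag{3.1}$$

Let $u_1$ be the first point at which $s=1$. Then $\Delta u_1\le C\Delta^{1/4}$.

Put $G(u)=\Delta\int_0^us$ on $[0,L/2]$, where $L$ is determined by $G(L/2)=1/2$. Extend $G$ to $R$ by $G(L-u)=1-G(u)$ and $G(-u)=-G(u)$. From now on $s$ denotes $G'/\Delta$, which is even and $L$-periodic. By (3.1), $s$ changes by at most a constant factor over any interval of length two.

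*Step 2: two uniform projections.* Divide $R$ into blocks at the points $G(j+\omega)$, $j\in\mathbb Z$, where $\omega$ is uniform on $[0,1]$. Define

$$K(x,y)=E\left[\frac{1\{x\text{ and }y\text{ lie in the same block}\}}{\text{length of the block containing }x}\right].$$

This kernel is symmetric, integrates to one in $y$, and vanishes for $|x-y|>\Delta$. The random partition is invariant in law under reflection about $0$ and about $1$. Hence

$$K(x,y)+K(x,-y)+K(x,2-y),\qquad (x,y)\in[0,1]^2,$$

is a symmetric density with uniform marginals. Take it as the density of $(S_+,S_-)$. This defines $\mu$, with $X_2=(S_+-S_-)/(2\Delta)$, and (a) follows. For $x\in[1/8,7/8]$, all the relevant blocks have length $\Delta$. This gives (b) for $\mu$.

Let $Q_x$ be the law of $X_2$ given $S_+=x=G(u)$. The block containing $x$ is distributed as $[G(u-\omega),G(u+1-\omega)]$, and its length is comparable to $\Delta s(u)$. Therefore

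$$Q_x\text{ is supported in }[-Cs(u),Cs(u)]\text{ and has density at most }C/s(u).\tag{3.2}$$

The density bound shows that its variance $V(x)$ is at least $cs(u)^2$. Let $m(x)$ be its mean. For $1\le u\le L-1$ the reflected terms vanish, so $E(S_-|S_+=x)=\frac12\int_{-1}^1G(u+z)\,dz$. Taylor's formula then gives

$$m(G(u))=-\frac18\int_{-1}^1(1-|z|)^2s'(u+z)\,dz.\tag{3.3}$$

*Step 3: the conditional mean.* We keep $S_+$ uniform and alter $Q_x$ so that its mean becomes a Lipschitz function $m_0(x)$. Call $[0,G(1)]$ and $[G(L-1),1]$ the end pieces. Their total length is at most $C\Delta w$.

If $r\le5$, let $m_0=m$ between the end pieces, and continue it as a constant on each of them. On $(0,L)$ the function $s'$ is Lipschitz, with $|s''|\le\Delta s$. Since $dx=\Delta s(u)\,du$, (3.3) shows that $m_0$ is $C$-Lipschitz. Also $|m_0|\le w/12$. If $r>5$, let $m_0\equiv0$.

On the end pieces we have $|m-m_0|\le Cw$ and $|m|,|m_0|\le1/2$. Mix $Q_x$ with the uniform law on $[1,3]$ or on $[-3,-1]$ so as to move its mean to $m_0(x)$. The required weight is at most $\frac23|m-m_0|\le\min\{2/3,Cw\}$. This contributes at most $C\Delta w^2$ to both ${\rm TV}$ and $H^2$. For $r\le5$ no other change is made.

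For $r>5$ and $x$ between the end pieces, multiply the density of $Q_x$ by

$$1-m(x)\{v-m(x)\}/V(x).$$

This preserves the total mass and makes the mean zero. For $r=\infty$ the factor is one. For finite $r$, (3.3) gives $|m|\le Cw^3/s(u)$. By (3.2) the factor is then $1+O(w)$, so it lies in $[1/2,3/2]$ for small $\Delta$. The conditional squared Hellinger distance is at most $m^2/V\le Cw^6/s^4$, and it vanishes for $u_1+1\le u\le L-u_1-1$. As $ss'=w^3$ on $(0,u_1)$, the total contribution is at most

$$C\Delta w^6\int_0^{u_1+1}s^{-3}\,du\le C\Delta w^3\int_w^1s^{-2}\,ds+C\Delta w^6\le C\Delta w^2.$$

The resulting law is $\mu_+$. Nothing has changed for $x\in[1/8,7/8]$, so (b) holds. Part (d) follows from (3.1).

*Step 4: integrability.* The new conditional densities are still at most $C/s(u)$, and the map $(S_+,X_2)\mapsto(X_1,X_2)$ preserves area. This settles $r=\infty$. For finite $r$, the $r$th power of the norm is at most

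$$C\Delta\int_0^Ls^{2-r}\,du\le C+C\Delta\int_0^{u_1}s^{2-r}\,du.$$

If $r\le5$, then $s\ge c(w+\sqrt\Delta\,u)$ on $[0,u_1]$, so the last term is at most $C\sqrt\Delta\,w^{3-r}=C$. If $r>5$, it equals $C\Delta w^{-3}\int_w^1s^{3-r}ds\le C\Delta w^{1-r}=C$. This proves (c). $\square$

## 4 Proofs of Theorems

**Proof of Theorem 1.** Part (ii) is Lemma A.3. For part (i) we prove the following claim.

> For each $\Delta\le\Delta_0$, outside an event of probability at most $C/(n\Delta^{1/\rho})$, Steps 2–4 send every $\gamma$ with $\|\gamma-\beta_0\|\le2\Delta$ to a vector within $\Delta$ of $\beta_0$.

Lemma A.2 gives $P(\|\check\beta-\beta_0\|>2\Delta_0)\le C/n$. Part (i) therefore follows from the claim by summing a geometric series.

Until $\kappa$ is fixed at the end of the proof, $c$ and $C$ do not depend on it. Take $\kappa\le1/(4B)$, and take $\Delta_0$ sufficiently small given $\kappa$. Then (2.1) yields

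$$t\le\Delta\le h^2,\qquad h\le\kappa,\qquad \Delta t^\alpha\le t,\qquad th\ge c_\kappa\Delta^{1/\rho}.\tag{4.1}$$

The third relation holds because $(1-\alpha)/(2-4\alpha)<1$, which is the condition $r>4$. The fourth holds because $th=\kappa\Delta t^{2\alpha}$ and $1/\rho=\max\{1+2\alpha,(1-\alpha)/(1-2\alpha)\}$.

Put $D_i=u_+-U_i$, $x_*=g_3(u_+)$, $k=1/\beta_{01}\in[1,B]$ and $\lambda=nt^2$. Note that $x_*^{\rm T}\beta_0=u_+$. Define $\tau$ by $\sum_i(\tau-kD_i)_+=\lambda$, and set

$$y_i=\tau-kD_i,\qquad \pi_i=(y_i)_+/\lambda,\qquad \bar x=\sum_i\pi_iX_i,\qquad S(v)^2=\sum_i\pi_i\{(X_i-\bar x)^{\rm T}v\}^2.$$

Let $\mathcal I=\{i:D_i\le t/(4B^2)\}$. By Lemma A.4, the following statements hold with probability at least $1-C/(nth)$.

- **(E1)** $t/(2B)\le\tau\le4Bt$ and $|\mathcal I|\ge cnt$.
- **(E2)** $\|\hat x-x_*\|\le Ch$ for every input with $\|\gamma-\beta_0\|\le2\Delta$.
- **(E3)** For every $a\in R$ and every unit vector $\xi\perp\beta_0$, at least half of the $i\in\mathcal I$ satisfy $|a+X_i^{\rm T}\xi|\ge ct^\alpha$.
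- **(E4)** $|(\bar x-x_*)^{\rm T}v|\le2\sqrt h\,S(v)+Ch\|v\|$ for all $v\in R^p$.

We work on this event. In (2.2), write $\beta=k\beta_0+v$ with $v_1=0$, and $\nu=\tau+a+(\hat x-x_*)^{\rm T}\beta$. Then

$$(X_i-\hat x)^{\rm T}\beta+\nu=y_i+z_i,\qquad z_i=a+(X_i-x_*)^{\rm T}v.$$

Let $\Psi_0$ be the value of $\Psi$ at $(a,v)=(0,0)$. Since $\sum_i(y_i)_+=\lambda$,

$$\Psi-\Psi_0=\sum_iR_i+\lambda(\bar x-\hat x)^{\rm T}v,\qquad R_i=\tfrac12(y_i+z_i)_+^2-\tfrac12(y_i)_+^2-(y_i)_+z_i.\tag{4.2}$$

Every $R_i$ is nonnegative. Considering $z_i\ge-y_i$ and $z_i<-y_i$ separately gives

$$R_i\ge\tfrac12\min\{z_i^2,\,y_i|z_i|\}\qquad\text{when }y_i>0.\tag{4.3}$$

Now let $\|v\|=\Delta/2$ and let $a$ be arbitrary. We bound $\sum_iR_i$ from below in two ways.

First, $y_i\le4B\Delta$, so (4.3) gives $R_i\ge c(y_i)_+\min\{z_i^2/\Delta,|z_i|\}$. We have $|z_i-a|\le B\Delta$. If $|a|>B\Delta$, replacing $a$ by $B\Delta\,{\rm sign}(a)$ decreases every $|z_i|$. In this lower bound we may therefore assume that $|z_i|\le2B\Delta$. Since $\sum_i\pi_iz_i^2\ge S(v)^2$ for every $a$,

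$$\sum_iR_i\ge c\lambda S(v)^2/\Delta.\tag{4.4}$$

Second, $v_1=0$ implies that the component $v_\perp$ of $v$ orthogonal to $\beta_0$ has norm at least $\beta_{01}\|v\|\ge\Delta/(2B)$. Moreover,

$$z_i=a-x_*^{\rm T}v_\perp+X_i^{\rm T}v_\perp-(v^{\rm T}\beta_0)D_i.$$

For $i\in\mathcal I$ the last term is at most $\Delta t$ in absolute value, and $y_i\ge t/(4B)$. By (E3), for small $\Delta$, at least half of these indices satisfy $|z_i|\ge c\Delta t^\alpha$. Using (4.3), (E1) and $\Delta t^\alpha\le t$, we obtain

$$\sum_iR_i\ge cnt\,\Delta^2t^{2\alpha}=c\lambda\Delta h/\kappa.\tag{4.5}$$

Average (4.4) and (4.5), and insert (E2) and (E4) into (4.2). This gives

$$\frac{\Psi-\Psi_0}{\lambda}\ge\frac{c\Delta h}{\kappa}+\frac{cS(v)^2}{\Delta}-2\sqrt h\,S(v)-Ch\Delta\ge\Big(\frac c\kappa-C\Big)h\Delta,$$

where the last step minimizes over $S(v)$. Fix $\kappa$ so that the right side is positive.

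By convexity, $\Psi>\Psi_0$ whenever $\|v\|\ge\Delta/2$. On $\|v\|\le\Delta/2$, the function $\Psi$ tends to infinity with $|a|$. Thus minimizers exist, and each has $\|v\|<\Delta/2$. Consequently $\|\beta/\|\beta\|-\beta_0\|\le2\|v\|/k\le\Delta$. The last relation in (4.1) bounds the failure probability, and the claim follows. $\square$

**Proof of Theorem 2.** Apply Proposition 1 with exponent $\max\{r,4\}$. For $r<4$ the $L^r$ norm remains bounded, because the support is bounded. Let $\mu_-$ be the image of $\mu_+$ under $X_2\mapsto-X_2$.

Define $P_\pm$ as follows. The pair $(X_1,X_2)$ has law $\mu_\pm$. The other coordinates of $X$, and the coordinates of $\eta\in R^q$, are independent uniform variables on $[-1,1]$. Fix a nonzero smooth function $\chi$ with $0\le\chi\le1$, supported in $[1/4,3/4]$, and a number $M\ge0$. Set

$$Z_1=\chi(X_1)X_2+\eta_1,\qquad Z_j=\eta_j\ \ (j\ge2),\qquad Y=X_1\pm\Delta(X_2-MZ_1)+e,\tag{4.6}$$

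with an independent $e\sim N(0,1)$. This is model (1.1) with

$$\beta_\pm=(1,\pm\Delta,0,\ldots,0)^{\rm T}/\sqrt{1+\Delta^2},\qquad \theta_\pm=(\mp M\Delta,0,\ldots,0)^{\rm T},$$

and $g(u)=\sqrt{1+\Delta^2}\,u$ on $[-2,2]$, extended smoothly and boundedly.

The index is uniformly distributed, and ${\rm Var}\,g(U)=1/12$. Proposition 1(c) gives A1 and A3(ii), since $X_1=S_\pm\mp\Delta X_2$. By Proposition 1(b),

$$E_\pm(Z_1|S_\pm=x)=\pm\int v\,\chi(x-\Delta v)\,2(1-2|v|)_+\,dv,\qquad 0\le x\le1.\tag{4.7}$$

This function has two uniformly bounded derivatives. Finally, ${\rm Cov}(Z|X)=I_q/3$. Hence there is $B_0(p,q,r)$ such that $P_\pm\in\mathcal P_r(B_0)$ for all small $\Delta$.

Let $Q_\pm$ be defined by (4.6) with $\mu$ in place of $\mu_\pm$. Take $M=0$ and $\Delta=\ell n^{-\rho}$. Parts (a) and (d) of Proposition 1 give $H^2(P_\pm,Q_\pm)\le C\Delta^{1/\rho}$. Normality of the errors gives $H^2(Q_+,Q_-)\le C\Delta^2$. As $1\le1/\rho\le2$,

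$${\rm TV}(P_+^n,P_-^n)\le\sqrt n\,H(P_+,P_-)\le C\sqrt\ell.$$

Since $\|\beta_+-\beta_-\|>\Delta$, the closed balls of radius $\Delta/2$ about these vectors are disjoint. The probabilities of missing them, under $P_+^n$ and $P_-^n$ respectively, therefore sum to at least $1-C\sqrt\ell$. This is Le Cam's two-point argument, and it proves the theorem. $\square$

**Proof of Theorem 3.** (i) Write $b_n=n^{-\rho_2}$ and $\delta=n^{-\rho_1}$. By Theorem 1, $\|\hat\beta_\delta-\beta_0\|\le\delta$ with probability tending to one uniformly. Let $\tilde Z_i$ be $Z_i$ minus its bin average, and let $A_n=\sum_i\tilde Z_i\tilde Z_i^{\rm T}$.

We first show that $A_n/n-\Sigma=o_P(1)$. For a unit vector $a$, the quantity $a^{\rm T}A_na$ is the least sum of squares obtained by fitting constants in $[-B,B]$ to $a^{\rm T}Z_i$ within bins. Replacing $\hat\beta_\delta$ by $\beta_0$ changes the bin of an observation only if $U_i$ is within $B\delta$ of a bin boundary. There are $O_P(n\delta/b_n)=o_P(n)$ such observations, so the sum of squares changes by $o_P(n)$.

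For the true bins, write $a^{\rm T}Z_i=a^{\rm T}g_2(U_i)+\zeta_i$. The first term varies by $O(b_n)$ within a bin. Given the $U_i$, the $\zeta_i$ are independent, bounded and centered. Their projection on the bin indicators thus has expected squared norm $O(1/b_n)=o(n)$. It follows that

$$a^{\rm T}A_na=\sum_i\zeta_i^2+o_P(n)=na^{\rm T}\Sigma a+o_P(n).$$

By A4, $\Sigma\ge I_q/B$. Hence, with probability tending to one,

$$\hat\theta-\theta_0=A_n^{-1}\sum_i\tilde Z_ie_i+A_n^{-1}\sum_i\tilde Z_ig(U_i).$$

Within each bin the $\tilde Z_i$ sum to zero and $g(U_i)$ varies by $O(b_n+\delta)$. The second term is therefore $o_P(n^{-1/2})$. Given the first subsample and all covariates, the first term is exactly $N(0,\sigma^2A_n^{-1})$. This proves (i).

(ii) Use (4.6) with the designs for exponent $4$, and let $\Delta=\ell/\sqrt n$. By Proposition 1(b), under all four laws $P_\pm$ and $Q_\pm$,

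$$E(X_2Z_1)\to\frac1{24}\int\chi,\qquad EZ_1^2\to\varsigma^2:=\frac13+\frac1{24}\int\chi^2.$$

Choose $M=24/\int\chi$. Since $|X_2|\le1/2$ under $\mu$, for large $n$ we have

$$E_{Q_\pm}(X_2-MZ_1)^2\le M^2\varsigma^2-1.$$

Two normal laws with identity covariance, whose means are at distance $d$, have total variation distance at most $d/\sqrt{2\pi}$. Apply this to $Q_\pm^n$ conditionally on the covariates, and then use Jensen's inequality. Proposition 1(d) gives ${\rm TV}(P_\pm^n,Q_\pm^n)\le C\ell^2$. Thus

$$\limsup_n{\rm TV}(P_+^n,P_-^n)\le\frac{2\ell}{\sqrt{2\pi}}(M^2\varsigma^2-1)^{1/2}+C\ell^2.\tag{4.8}$$

Under $P_\pm$ the matrix $\Sigma$ is diagonal, and $\Sigma_{11}\to\varsigma^2$ because (4.7) is $O(\Delta)$. The uniform oracle property would give $P_\pm^n(\tilde\theta_1<0)\to\Phi(\pm M\ell\varsigma)$, where $\Phi$ is the standard normal distribution function. The left side of (4.8) would then be at least $2\Phi(M\ell\varsigma)-1$. Dividing by $\ell$ and letting $\ell\downarrow0$ yields $M\varsigma\le(M^2\varsigma^2-1)^{1/2}$, a contradiction. $\square$

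## APPENDIX

Lemmas A.1–A.3 concern the estimators based on the regression and hold for all $r>1$. Lemma A.4 supplies the events used in Stage Two.

The length of $\mathcal T$ lies between $1/B$ and $2B$. Since ${\rm Var}\,g(U)\ge1/B$ and $|g''|\le B$, there is an interval $\mathcal T_0\subset\mathcal T$ of length at least $c$ on which $|g'|\ge c$. The convex set $\mathcal S=\{x:\|x\|\le B,\ x^{\rm T}\beta_0\in\mathcal T_0\}$ then has probability at least $c$.

**Lemma A.1.** *Let $\xi\perp\gamma$ be unit vectors. Let $F$ be continuously differentiable, with $|\xi^{\rm T}\nabla F|\ge\vartheta\ge0$ on $\mathcal S$. For every $a\in R^q$ and every measurable $\psi$,*

$$E\{Z^{\rm T}a+F(X)-\psi(X^{\rm T}\gamma)\}^2\ge c(\|a\|^2+\vartheta^2).$$

**Proof.** Call the left side $d^2$. Conditioning on $X$ and using A4 gives $\|a\|^2\le Bd^2$. Hence $E\{F(X)-\psi(X^{\rm T}\gamma)\}^2\le Cd^2$.

Suppose that $\vartheta>0$. On each segment of $\mathcal S$ parallel to $\xi$, the function $\psi(x^{\rm T}\gamma)$ is constant, while $F$ is monotone with absolute slope at least $\vartheta$. By Fubini's theorem, the subset of $\mathcal S$ on which $|F(x)-\psi(x^{\rm T}\gamma)|\le\epsilon\vartheta$ has volume at most $C\epsilon$. By Hölder's inequality its probability is at most $C\epsilon^{1-1/r}$. For a small constant $\epsilon$ this is at most $P(X\in\mathcal S)/2$, and so $d^2\ge c\vartheta^2$. $\square$

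**Lemma A.2.** *For $x>0$, with probability at least $1-2\exp(-x)$,*

$$\|\check\theta-\theta_0\|^2+\|\check\beta-\beta_0\|^2+\int_{\mathcal T}(\check g-g)^2\le C(n^{-4/5}+x/n).$$

**Proof.** A ball of $C^2[-B,B]$ has $\epsilon$-entropy at most $C\epsilon^{-1/2}$ in the supremum norm [van der Vaart and Wellner (1996), Theorem 2.7.1]. The net in Step 1 thus has logarithmic cardinality at most $Cn^{1/5}$.

Let $\phi$ be an element of the net minus the true regression function. Its excess loss is $\phi^2-2e\phi$. This has mean $E\phi^2$ and satisfies Bernstein's moment condition with variance factor $CE\phi^2$ and scale $C$. By Bernstein's inequality and a union bound, with the stated probability every empirical excess loss is within $\frac12E\phi^2+C(n^{1/5}+x)/n$ of its mean. The minimizer therefore satisfies $E\phi^2\le C(n^{-4/5}+x/n)$.

Apply Lemma A.1 with $F(x)=g(x^{\rm T}\beta_0)$ and $\gamma=\check\beta$. Choose $\xi\perp\check\beta$ so that $\xi^{\rm T}\beta_0$ is the sine of the angle between the two directions. This sine equals

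$$\tfrac12\|\check\beta-\beta_0\|\,\|\check\beta+\beta_0\|\ge\|\check\beta-\beta_0\|/B.$$

The bounds for $\check\theta$ and $\check\beta$ follow. The bound for $\check g$ then follows from the triangle inequality, $|\check g'|\le B$ and $f\ge1/B$. $\square$

**Lemma A.3.** *There is an estimator of $\beta_0$ with error $O_P(n^{-1/2})$.*

**Proof.** Apply Step 1 to the first half of the sample, and condition on that half. The interpolation inequality $\|\phi'\|_2^2\le C\|\phi\|_2(\|\phi\|_2+\|\phi''\|_2)$ on $\mathcal T$, together with Lemma A.2, gives $\|\check g'-g'\|_2=O_P(n^{-1/5})$. Both derivatives are $B$-Lipschitz, so their difference also tends to zero uniformly on $\mathcal T$, in probability.

Let the columns of $J$ be an orthonormal basis of $\check\beta^\perp$. Put $\check U=X^{\rm T}\check\beta$ and $\zeta=J^{\rm T}\beta_0$. Then $\beta_0=\check\beta+J\zeta+O_P(n^{-4/5})$, and Taylor's formula gives

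$$Y=\Xi^{\rm T}\binom{\theta_0}{\zeta}+g(\check U)+R+e,\qquad \Xi=\binom{Z}{\check g'(\check U)J^{\rm T}X},\qquad E|R|=O_P(n^{-3/5}).$$

Sort the second half of the sample by $\check U$ and form disjoint consecutive pairs. Regress the within-pair differences of $Y$ on those of $\Xi$, as in the differencing method of Yatchew (1997).

Given the $\check U_i$, the pairs are independent and $\Xi$ is bounded. The second moment matrix of a difference dominates the sum of the two conditional covariance matrices. Hence the Gram matrix divided by $n$ is at least $\frac12E\,{\rm Cov}(\Xi|\check U)-o_P(1)$. With probability tending to one, $|\check g'(x^{\rm T}\check\beta)|\ge c$ on $\mathcal S$. Lemma A.1, with $F(x)=\check g'(x^{\rm T}\check\beta)x^{\rm T}Jv$, $\gamma=\check\beta$ and $\xi$ parallel to $Jv$, then gives $E\,{\rm Cov}(\Xi|\check U)\ge cI$.

The absolute differences of $g(\check U)$ sum to at most $2B^2$. The remainders contribute $O_P(n^{2/5})$ to the normal equations, and the errors contribute $O_P(n^{1/2})$. Thus $\hat\zeta-\zeta=O_P(n^{-1/2})$. Normalizing $\check\beta+J\hat\zeta$ gives the estimator. $\square$

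**Lemma A.4.** *Let $r>4$, $\kappa\le1/(4B)$, and let $\Delta$ be sufficiently small given $\kappa$. Then (E1)–(E4) hold with probability at least $1-C/(nth)$, with constants that do not depend on $\kappa$.*

**Proof.** Put $W_i=X_i-g_3(U_i)$. Given the $U_i$, these vectors are independent and centered. They satisfy

$$\|W_i\|\le2B,\qquad \|X_i-x_*-W_i\|\le BD_i.\tag{A.1}$$

*(E1).* Let $N(x)=\#\{i:D_i\le x\}$. For $x\le1/B$, A2 gives $x/B\le P(D_i\le x)\le Bx$. By Chebyshev's inequality, outside an event of probability at most $C/(nt)$,

$$\frac{nx}{2B}\le N(x)\le2Bnx\qquad\text{for }x\in\Big\{\frac t{4B^2},\ \frac t{2B},\ 2t,\ \frac h2,\ 2h\Big\}.\tag{A.2}$$

The function $y\mapsto\sum_i(y-kD_i)_+$ is nondecreasing. At $y=t/(2B)$ it is at most $yN(y)<nt^2$. At $y=4Bt$ it is at least $2BtN(2t)>nt^2$. So (A.2) implies (E1).

*(E2).* Let $\omega_i^0=(h-D_i)_+$. Then $E\|\sum_i\omega_i^0W_i\|^2\le Cnh^3$. Hence $\|\sum_i\omega_i^0W_i\|\le nh^3$, except with probability $C/(nh^3)\le C/(nth)$.

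On (A.2) we have $\min_iD_i\le\Delta$. Every input with $\|\gamma-\beta_0\|\le2\Delta$ therefore satisfies $|\omega_i-\omega_i^0|\le5B\Delta$. For small $\Delta$, both weights vanish unless $D_i\le2h$. It follows that $\sum_i|\omega_i-\omega_i^0|\le Cnh\Delta$. Also $\sum_i\omega_i^0\ge(h/2)N(h/2)\ge cnh^2$. Since $\Delta/h\le\sqrt\Delta$, we get $\sum_i\omega_i\ge cnh^2$ as well. By (A.1),

$$\|\hat x-x_*\|\le C\,\frac{nh^3+nh\Delta}{nh^2}\le Ch.$$

*(E3).* For $a\in R$ and a unit vector $\xi\perp\beta_0$, the set

$$\{x:\ \|x\|\le B,\ \ 0\le u_+-x^{\rm T}\beta_0\le t/(4B^2),\ \ |a+x^{\rm T}\xi|\le\epsilon t^\alpha\}$$

has volume at most $C\epsilon t^{1+\alpha}$. Since $(1+\alpha)(1-1/r)=1$, Hölder's inequality bounds its probability by $C\epsilon^{1-1/r}t$. For a small constant $\epsilon$, every slab $\{|a+x^{\rm T}\xi|\le\epsilon t^\alpha\}$ thus has conditional probability at most $1/4$ given $D\le t/(4B^2)$.

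Given $\mathcal I$, the $X_i$ with $i\in\mathcal I$ are i.i.d. from this conditional law. Slabs form a VC class. For such a class, the largest deviation between empirical and true probabilities in a sample of size $m$ has second moment at most $C/m$ [van der Vaart and Wellner (1996), Theorems 2.6.4 and 2.14.1]. When $|\mathcal I|\ge cnt$, (E3) therefore fails with conditional probability at most $C/(nt)$.

*(E4).* Condition on values of the $U_i$ that satisfy (A.2). The weights $\pi_i$ are then fixed and at most $4B/(nt)$. Put

$$\bar W=\sum_i\pi_iW_i,\qquad \Gamma=\sum_i\pi_iW_iW_i^{\rm T},\qquad \Omega=E\Gamma+hI_p.$$

We have $\sum_i\pi_iE(W_i^{\rm T}\Omega^{-1}W_i)\le p$ and $W_i^{\rm T}\Omega^{-1}W_i\le4B^2/h$. By independence,

$$E(\bar W^{\rm T}\Omega^{-1}\bar W)\le\frac C{nt},\qquad E\|\Omega^{-1/2}(\Gamma-E\Gamma)\Omega^{-1/2}\|_F^2\le\frac C{nth},$$

where $\|\cdot\|_F$ is the Frobenius norm. By Markov's inequality, except with probability $C/(nth)$, we have both $\bar W^{\rm T}\Omega^{-1}\bar W\le h$ and $\Omega\le2(\Gamma+hI_p)$. The Cauchy–Schwarz inequality then gives, for every $v$,

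$$(\bar W^{\rm T}v)^2\le2h\big(v^{\rm T}\Gamma v+h\|v\|^2\big).$$

Write $v^{\rm T}\Gamma v=S_W(v)^2+(\bar W^{\rm T}v)^2$, where $S_W(v)$ is the $\pi$-weighted standard deviation of the $W_i^{\rm T}v$. Since $h\le1/4$,

$$|\bar W^{\rm T}v|\le2\sqrt h\,S_W(v)+2h\|v\|.$$

Finally, $\pi_i>0$ implies $D_i\le4Bt$. By (A.1), $\|\bar x-x_*-\bar W\|\le Ct$ and $S_W(v)\le S(v)+Ct\|v\|$. As $t\le h$, this proves (E4). $\square$
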